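\documentclass[final]{siamltex}
\usepackage{amsmath,amssymb}

\newcommand{\e}{{\rm e}}
\renewcommand{\d}{{\rm d}}
\newcommand{\E}{{\mathbb E}}
\renewcommand{\P}{{\mathbb P}}
\newcommand{\T}{{\mathbb T}}
\newcommand{\mc}{\mathcal}
\newcommand{\ve}{\varepsilon}
\newcommand{\one}{{\mathbf 1}}
\newcommand{\sgn}{\operatorname{sgn}}
\renewcommand{\Re}{\operatorname{Re}}
\renewcommand{\Im}{\operatorname{Im}}

\title{Limits of feedforward noise cancellation in a phase model of multilayer spatial working memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask how well a feedforward architecture can protect the position stored in a multilayer bump attractor network from noise. We work with the nonlinear phase model of $N$ identical, homogeneous, weakly coupled layers with independent noise, in time units where one layer forgets at rate $1$. Linearized theory predicts that a layer pooling $M$ independent layers forgets at rate $1/M$. We prove that with cosine interlaminar kernels this gain is always transient: every feedforward network has asymptotic forgetting rate exactly $1$, whatever its size, graph, and weights. If the network has $L$ levels of widths $N_1,\dots,N_L$, its memory lifetime is at most $\frac12\sum_\ell\log N_\ell+{\mc O}(L)$, and a relay network with signed weights shows that the constant $\frac12$ is sharp. The obstruction comes from the shape of the kernel. With a second harmonic, and coupling that is strong relative to the noise, feedforward trees reach rates below $3/N$. With general even kernels, four feedforward levels come arbitrarily close to the rate $1/(N-3)$, while no network, recurrent or not, goes below $1/N$.
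\end{abstract}

\section{Introduction}
\label{sec:intro}

A remembered location can be held for several seconds by a localized bump of neural activity~\cite{compte00,wimmer14}, and velocity inputs can move such a bump so that it tracks an animal's heading~\cite{zhang96}. Noise also moves the bump, and the resulting diffusion erodes the memory~\cite{kilpatrick13}. Since several brain areas represent the same location, it is natural to ask how much of this error can be removed by connecting them, and which connections are needed.

Poll and Kilpatrick studied this question in a multilayer neural field with cosine kernels~\cite{poll17}, building on~\cite{kilpatrick13b}. They found that a directed loop of $N$ layers has a diffusion coefficient of order $1/N$. They also found a benefit without any loop. In their three-layer \emph{imploding star}, two independent layers project to a third. After linearizing in the differences of the bump positions, the third bump sits at the mean of the other two, so its variance is halved. This suggests that a large star, or some better feedforward graph, might do as well as a recurrent network.

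Related theories for oscillator networks also linearize about a locked state. They give the $1/N$ law for symmetric coupling~\cite{needleman01,cross12}, and show that a network driven by a single root inherits the diffusion of that root~\cite{masuda10}. They cannot decide the present question, because independent layers eventually wander far apart, and downstream layers need not be locked at all. The circle carries no continuous symmetric mean~\cite{eckmann54}, so the output of a star must sometimes jump. On the other hand, feedforward chains of rate neurons are known to hold a signal much longer than any one unit~\cite{ganguli08,goldman09,toyoizumi12}. We know of no earlier bound for nonlinear feedforward networks of bumps or oscillators that is uniform over graphs and weights, beyond the $1/N$ bound that holds for all networks.

We prove such a bound in the phase model for weakly coupled, homogeneous layers with independent noise, which is described in Section~\ref{sec:model}. With cosine kernels, every feedforward network forgets at exactly the asymptotic rate of a single layer, and its lifetime grows only logarithmically in the width of each level (Section~\ref{sec:lower}). The proof uses the known fact that sinusoidal inputs move phases by M\"obius maps~\cite{watanabe94,marvel09}, which remains true with noise (see, e.g.,~\cite{alexandrov26}), together with a cancellation identity of Frouvelle and Liu~\cite{frouvelle12}. In Section~\ref{sec:relay} we construct a relay with signed weights that attains the leading term of the lifetime bound. In Section~\ref{sec:harm} we allow higher harmonics in the kernels, and the conclusion reverses. Adding one layer repairs the three-layer star, and feedforward networks then asymptotically match the best recurrent ones. The constructions use couplings that are large relative to the noise, and we do not estimate how large.

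\section{Phase model of a multilayer neural field}
\label{sec:model}

Consider $N$ identical homogeneous layers on the ring $\T={\mathbb R}/2\pi{\mathbb Z}$. We take the model of~\cite{poll17} with weak interlaminar coupling and velocity input,
\begin{align*}
\d u_j=\Big[-u_j+w*f(u_j)+\ve^2\sum_{k\ne j}w_{jk}*f(u_k)-\ve^2v\,w'*f(u_j)\Big]\d t+\ve\,\d Z_j .
\end{align*}
The kernels are even, the noises $Z_j$ are independent and identically distributed, and an isolated layer has a stable even bump $U$. The standard formal reduction~\cite{bressloff15} writes $u_j\approx U(x-\Delta_j)$ and projects onto $f'(U)U'$. After rescaling time, it gives
\begin{align}
\d\Delta_j=\Big[v(t)+\sum_{k\ne j}\Gamma_{jk}(\Delta_k-\Delta_j)\Big]\d t+\sqrt2\,\d W_j,\qquad j=1,\dots,N, \label{phase}
\end{align}
with independent Brownian motions $W_j$. All of our theorems concern Eq.~(\ref{phase}), with smooth, odd, $2\pi$-periodic $\Gamma_{jk}$ of any size.

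If $w_{jk}(x)=\sum_n\hat w_n\cos nx$ and $f_n=\int f(U(x))\cos nx\,\d x$, then $\Gamma_{jk}(\phi)$ is proportional to $\sum_n n\hat w_nf_n^2\sin n\phi$. So every odd trigonometric polynomial comes from an even kernel, provided the relevant $f_n$ are nonzero. The kernels $\bar w_{jk}(1+\cos x)$ of~\cite{poll17} give
\begin{align}
\Gamma_{jk}(\phi)=\kappa_{jk}\sin\phi. \label{cosine}
\end{align}
We call this \emph{cosine coupling}, and allow weights $\kappa_{jk}$ of either sign. A network is \emph{feedforward} if its layers are partitioned into \emph{levels} $1,\dots,L$ so that each layer receives input only from lower levels. The \emph{width} $N_\ell$ is the number of layers in level $\ell$.

The true position is $X(t)=X(0)+\int_0^tv(s)\,\d s$. Subtracting this integral from every $\Delta_j$ removes $v$ from Eq.~(\ref{phase}). We therefore set $v\equiv0$, and our results for homogeneous layers hold for every velocity input.

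To measure memory, call a measurable $\phi:\T^N\to{\mathbb C}$ a \emph{readout} if $|\phi|\le1$ and $\phi(x+\alpha\one)=\e^{i\alpha}\phi(x)$, where $\one=(1,\dots,1)$. An example is $\e^{ix_j}$, which reads layer $j$. Define the \emph{fidelity}, \emph{forgetting rate}, and \emph{lifetime} by
\begin{align*}
F(t)=\sup_{\phi,x}|\E_x\phi(\Delta(t))|,\qquad \lambda=-\lim_{t\to\infty}\frac{\log F(t)}{t},\qquad T=\sup\{t:F(t)\ge\tfrac12\}.
\end{align*}
When $X(0)$ is uniform and $\Delta(0)=x+X(0)\one$, the fidelity is the best value of $\E\cos(\hat X(\Delta(t))-X(t))$ over offsets $x$ and decoders $\hat X$. Indeed, averaging $\e^{i\hat X(\cdot+\alpha\one)-i\alpha}$ over $\alpha$ turns a decoder into a readout, and optimizing on each rotation orbit shows that readouts of modulus one suffice. The Markov property gives $F(s+t)\le F(s)F(t)$. Hence $F$ is nonincreasing, $\lambda$ exists, and $F(t)\ge\e^{-\lambda t}$. A single layer has $F(t)=\e^{-t}$.

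{\em The recurrent benchmark.} The familiar $1/N$ law takes the following form here. Let $\bar W=\sqrt2N^{-1}\sum_jW_j$. The process $\Delta-\bar W\one$ is driven by the noises $\sqrt2W_j-\bar W$, so it is independent of $\bar W$. Since $\phi(\Delta)=\e^{i\bar W}\phi(\Delta-\bar W\one)$, every network satisfies
\begin{align}
F(t)\le\e^{-t/N},\qquad \lambda\ge1/N,\qquad T\le N\log2. \label{universal}
\end{align}
All-to-all cosine coupling with $\kappa_{jk}=\kappa\to\infty$ has $\lambda\to1/N$. To see this, note that the process is reversible, and that $\phi=N^{-1}\sum_j\e^{ix_j}$ has $|\nabla\phi|^2=1/N$ and stationary mean square tending to $1$.

\section{Memory loss in feedforward networks with cosine coupling}
\label{sec:lower}

We first bound the memory of one layer under an arbitrary input, and then pass the bound down the network. We write $\|\mu-\nu\|=\sup_A|\mu(A)-\nu(A)|$ for total variation distance.

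\subsection{A single driven layer}

Given the paths of its upstream layers, a layer with cosine coupling obeys
\begin{align}
\d\theta=\Im\big(I(t)\e^{-i\theta}\big)\d t+\sqrt2\,\d W, \label{driven}
\end{align}
with \emph{input} $I=\sum_k\kappa_{jk}\e^{i\Delta_k}$. In this subsection $I$ is any bounded, measurable, deterministic function, and $\mu_t,\nu_t$ are the laws of two solutions. No constant in the three lemmas depends on $I$.

\begin{lemma}\label{lem:tv}
For all $t\ge0$, $\|\mu_t-\nu_t\|\le5\e^{-t}$.
\end{lemma}

\begin{proof}
Let $g_n=\int\e^{in\theta}\d(\mu_t-\nu_t)$, so that $g_0=0$ and $|g_n|\le2$. It\^o's formula gives
\begin{align*}
\dot g_n=\tfrac n2\big(Ig_{n-1}-\bar Ig_{n+1}\big)-n^2g_n .
\end{align*}
Thus $|g_n(t)|\le2\e^{-n^2(t-s)}+n^{-1}\sup|I|\,\sup_{[s,t]}\max|g_{n\pm1}|$. By iteration, $g_n$ decays faster than any power of $n$, locally uniformly in $t>0$. For $n\ge1$,
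\begin{align*}
\frac{\d}{\d t}\frac{|g_n|^2}{n}=\Re(Ig_{n-1}\bar g_n)-\Re(Ig_n\bar g_{n+1})-2n|g_n|^2 .
\end{align*}
The input terms telescope. This is the circle case of the cancellation in~\cite[Lemma~1]{frouvelle12}, where it is applied to a mean-field equation. We obtain
\begin{align*}
\dot{\mc E}=-2{\mc D},\qquad {\mc E}=\sum_{n\ge1}\frac{|g_n|^2}{n},\qquad {\mc D}=\sum_{n\ge1}n|g_n|^2 .
\end{align*}
The Cauchy--Schwarz inequality gives the Nash-type bound ${\mc E}^2\le4{\mc D}\sum_nn^{-3}\le5{\mc D}$, so ${\mc E}(t)\le5/(2t)$. Since also ${\mc D}\ge{\mc E}$, we get ${\mc E}(t)\le5\e^{1-2t}$ for $t\ge\frac12$.

The distance $\delta(t)=\|\mu_t-\nu_t\|$ is nonincreasing, and Parseval's identity gives $4\delta^2\le2\sum_{n\ge1}|g_n|^2\le-\dot{\mc E}$. Integrating over $[t-\frac12,t]$ yields $2\delta(t)^2\le5\e^{2-2t}$ for $t\ge1$, which implies the claim. For $t<1$ the claim is trivial.
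\end{proof}

For a wide level we need the same decay in Hellinger distance, which is sensitive to regions of low density. We control these regions by combining a cross-ratio computation with coupling by change of measure~\cite{arnaudon06}.

\begin{lemma}\label{lem:dom}
There is an absolute constant $C_0\ge1$ such that the transition kernel $p$ of Eq.~(\ref{driven}) over any interval of length $1/10$ satisfies $p(x,A)\le\frac34+C_0\,p(y,A)$ for all $x,y$ and all Borel sets $A$.
\end{lemma}

\begin{proof}
Take the interval to be $[0,1/10]$, let $x<y<x+2\pi$, and put $c=256$. Using one Brownian motion, let $X^\pm$ solve Eq.~(\ref{driven}) from $x$ with extra drift $\pm1$, and let $Y^\pm$ solve it from $y$ with extra drift $\pm c$. The half-arcs
\begin{align*}
(\alpha_1,\alpha_2,\alpha_3,\alpha_4)=\tfrac12\big(X^+-X^-,\ Y^--X^+,\ Y^+-Y^-,\ X^-+2\pi-Y^+\big)
\end{align*}
are Lipschitz in time and sum to $\pi$, and $\alpha_1,\alpha_3>0$ for $t>0$. We claim that $\alpha_2$ or $\alpha_4$ vanishes before time $1/10$.

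While all four are positive, set $P=\sin\alpha_1\sin\alpha_3$ and $Q=\sin\alpha_2\sin\alpha_4$. The drift $b(\theta)=\Im(I\e^{-i\theta})$ satisfies $(b(\theta)-b(\theta'))\cot\frac{\theta-\theta'}2=b'(\theta)+b'(\theta')$, so it does not change the cross-ratio $P/Q$. Only the extra drifts contribute:
\begin{align*}
\frac{\d}{\d t}\log\frac PQ=\frac12\sum_{j=2,4}(\cot\alpha_1+\cot\alpha_j)+\frac c2\sum_{j=2,4}(\cot\alpha_3+\cot\alpha_j).
\end{align*}
Each bracket has the form $\sin(\alpha_i+\alpha_j)/(\sin\alpha_i\sin\alpha_j)>0$. Ptolemy's identity gives $\sin(\alpha_1+\alpha_2)\sin(\alpha_2+\alpha_3)=P+Q\le1$. The arithmetic--geometric mean inequality for the four terms now yields
\begin{align*}
\frac{\d}{\d t}\log\frac PQ\ge2\sqrt{\frac{c(P+Q)}{PQ}}\ge2\sqrt c\,\frac{P+Q}{\sqrt{PQ}},\qquad\text{so}\qquad\frac{\d}{\d t}\arctan\sqrt{P/Q}\ge16.
\end{align*}
This cannot continue beyond time $\pi/32<1/10$, which proves the claim.

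One of the two collisions therefore has probability at least $\frac12$. Suppose it is that of $X^+$ with $Y^-$; the other case is the same. Let $\tilde Y$ follow $Y^-$ until this collision and $X^+$ afterwards. It solves Eq.~(\ref{driven}) from $y$ with an adapted extra drift of size at most $c$. At time $1/10$,
\begin{align*}
p(x,A)&\le\tfrac18+\P(X^+\in A)\le\tfrac58+\P(\tilde Y\in A),\\
\P(\tilde Y\in A)&\le\big(\e^{c^2/20}p(y,A)\big)^{1/2}\le\tfrac18+2\e^{c^2/20}p(y,A).
\end{align*}
The first line uses Girsanov's theorem and Pinsker's inequality, with relative entropy $1/40$. The second uses Girsanov's theorem and the Cauchy--Schwarz inequality.
\end{proof}

\begin{lemma}\label{lem:hell}
There is an absolute constant $C\ge1$ such that $\int(\sqrt{\d\mu_t}-\sqrt{\d\nu_t})^2\le C^2\e^{-2t}$ for all $t\ge0$.
\end{lemma}

\begin{proof}
Let $\rho,\omega$ be probability measures. By Lemma~\ref{lem:dom}, $\rho p$ is at most $C_0\,\omega p$ plus a remainder of mass at most $\frac34$. Apply this repeatedly to the remainder. For the kernel $p^{(k)}$ over an interval of length $k/10$, we get
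\begin{align}
\rho p^{(k)}\le4C_0\,\omega p^{(k)}+\text{a measure of mass at most }(3/4)^k. \label{iterate}
\end{align}
Let $\omega_t=(\mu_t+\nu_t)/2$, $\varphi=\d|\mu_t-\nu_t|/\d\omega_t\le2$, and $h(a)=\int(\varphi-a)_+\d\omega_t$. For an integer $0\le k\le10t$, put $s=t-k/10$ and $\epsilon_k=10\e^{-s}$. By Lemma~\ref{lem:tv}, $|\mu_s-\nu_s|$ has mass at most $\epsilon_k$. Since $|\mu_t-\nu_t|\le|\mu_s-\nu_s|p^{(k)}$, Eq.~(\ref{iterate}) with $\omega=\omega_s$ gives $h(4C_0\epsilon_k)\le(3/4)^k\epsilon_k$.

The function $h$ is nonincreasing, $h(0)\le\epsilon_0$, and $h$ vanishes beyond the last $\epsilon_k$, which exceeds $2$. Therefore
\begin{align*}
\frac12\int\varphi^2\d\omega_t=\int_0^\infty h(a)\,\d a\le4C_0\epsilon_0^2\Big[1+\e^{1/10}\sum_{k\ge0}\big(\tfrac34\e^{1/5}\big)^k\Big].
\end{align*}
The series converges because $\frac34\e^{1/5}<1$. The left side bounds $\int(\sqrt{\d\mu_t}-\sqrt{\d\nu_t})^2$.
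\end{proof}

\subsection{Arbitrary feedforward graphs}

Let $d(t)$ be the largest total variation distance between the laws of $\Delta(t)$ from two initial states. Comparing the states $x$ and $x+\pi\one$ shows that $F(t)\le d(t)$. Put
\begin{align*}
a_\ell=\log\min\big\{5N_\ell,\ C\sqrt{N_\ell}\big\},\qquad t_*=a_1+\dots+a_L .
\end{align*}
Our constant $C$ is very large, so the first entry of the minimum is the useful one for networks of moderate size.

\begin{theorem}\label{thm:main}
Every feedforward network (\ref{phase}) with cosine coupling (\ref{cosine}) satisfies, for $t\ge t_*$,
\begin{align}
\e^{-t}\le F(t)\le d(t)\le\e^{-(t-t_*)}\sum_{k=0}^{L-1}\frac{(t-t_*)^k}{k!}. \label{mainbound}
\end{align}
Consequently, whatever the weights,
\begin{align*}
\lambda=1,\qquad T\le t_*+2L\le\frac12\sum_{\ell=1}^L\log N_\ell+(2+\log C)L .
\end{align*}
\end{theorem}

\begin{proof}
Reading a layer of level $1$ gives $F(t)\ge\e^{-t}$.

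Given the paths of the lower levels, the layers of level $\ell$ are independent solutions of Eq.~(\ref{driven}). Total variation and squared Hellinger distance are both subadditive over products, and Hellinger distance bounds total variation. So by Lemmas~\ref{lem:tv} and~\ref{lem:hell}, two copies of level $\ell$ that receive the same inputs for a time $s$ have laws within
\begin{align}
\min\{1,\e^{a_\ell-s}\}=\P(a_\ell+E_\ell>s) \label{level}
\end{align}
of each other, from any initial conditions. Here $E_1,\dots,E_L$ are independent exponential variables of mean $1$.

Fix two initial states. Let $d_\ell(t)$ be the distance between the resulting laws of the first $\ell$ levels at time $t$, and let $\Lambda_\ell=\sum_{k\le\ell}(a_k+E_k)$. We show by induction that $d_\ell(t)\le\P(\Lambda_\ell>t)$. The case $\ell=1$ is Eq.~(\ref{level}).

We use Goldstein's maximal coupling theorem~\cite{goldstein79}. It states that two random sequences in a Polish space can be coupled so that, for every $n$, the probability that they differ at some index $\ge n$ equals the total variation distance between the laws of their tails from index $n$. Apply it to the path segments on $[nh,(n+1)h]$ of the first $\ell-1$ levels, which form a Markov process. We obtain coupled paths that agree from a random time $\sigma\in h{\mathbb N}$ onward, where $\P(\sigma>nh)=d_{\ell-1}(nh)$. By induction, $\sigma$ is stochastically at most $\Lambda_{\ell-1}+h$.

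Now condition on both upstream paths in full, and drive each copy of level $\ell$ by its own upstream path. This produces the correct marginals, because level $\ell$ does not feed back. Under the conditioning $\sigma$ is a constant, so Eq.~(\ref{level}) applies on $[\sigma,t]$. Hence
\begin{align*}
d_\ell(t)\le\E\min\{1,\e^{a_\ell-(t-\sigma)}\}\le\P(\Lambda_\ell+h>t).
\end{align*}
Letting $h\to0$ completes the induction. The right side of Eq.~(\ref{mainbound}) is $\P(\Lambda_L>t)$. By Markov's inequality it is below $\frac12$ for $t>t_*+2L$.
\end{proof}

{\em Imploding stars.} For the homogeneous three-layer star, the linearized relation $\Delta_3=(\Delta_1+\Delta_2)/2$ would give fidelity $\e^{-t/2}$ if it held for all time. Theorem~\ref{thm:main} gives $F(t)\le50(1+t)\e^{-t}$. The variance reduction found in~\cite{poll17} is thus a transient in Eq.~(\ref{phase}). With $M$ independent layers, linearization suggests a lifetime $M\log2$, but in fact $T\le\frac12\log M+{\mc O}(1)$.

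{\em Heterogeneous independent layers.} In the star simulated in~\cite{poll17}, the independent layers are heterogeneous and the output layer is not. The proof covers this case too. Let $v\equiv0$, and add the same drift $-q\sin(n\Delta_j)$, with $n\ge2$, to each layer of level $1$. One such layer is a reversible diffusion with a spectral gap $\lambda_1$. Its stationary law is $2\pi/n$-periodic, so the test function $\e^{i\theta}$ has mean zero and gives $\lambda_1\le1$. The induction holds with $a_1+E_1$ replaced by a constant plus $E_1/\lambda_1$. Together with the lower bound from one layer, this gives $d(t)=\e^{-(\lambda_1+o(1))t}$. Again the network forgets at the rate of one of its independent layers.

\section{Relay networks}
\label{sec:relay}

We now show that the lifetime bound is attained. The mean of $\e^{i\Delta_j}$ over $M$ free layers decays like $\e^{-t}$, and it meets its fluctuations at time $\frac12\log M$. Our relay holds the next population in place until shortly before that moment, and then releases it. As in~\cite{ganguli08,goldman09,toyoizumi12}, the memory travels down a chain. Here the release has to be produced by constant cosine couplings.

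\subsection{Layers with strong input}

Call $\beta\in C^1(\T)$ \emph{monostable} if it has exactly two zeros, both simple. The zero with $\beta'<0$ is the \emph{stable zero}. The next lemma is a slow--fast estimate of a standard kind~\cite{berglund06}. We prove it in Appendix~\ref{app:gain}.

\begin{lemma}\label{lem:gain}
Let $\beta$ be monostable with stable zero $\theta_*$, and let $\eta>0$. There is $\rho>0$ with the following property for every $\tau>0$. Consider $\d\theta=Kb(t,\theta)\d t+\sqrt2\,\d W$, where $b$ is deterministic and $\|b(t,\cdot)-\beta\|_{C^1}\le\rho$ on $[0,\tau]$. As $K\to\infty$, both $\P(|\theta(\tau)-\theta_*|>\eta)$ and the total variation distance between the laws of $\theta(\tau)$ from two initial points tend to zero, uniformly in $b$ and in the initial points.
\end{lemma}

Write $\sgn\zeta=\zeta/|\zeta|$, with $\sgn0=1$. By the lemma, if Eq.~(\ref{driven}) has input $KY$, and $Y$ is continuous and nonzero at a time $t>0$, then
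\begin{align}
\e^{i\theta(t)}\to\sgn Y(t)\quad\text{in probability as }K\to\infty. \label{follow}
\end{align}

\subsection{Lifetime of the relay}

We identify each layer with its value $\e^{i\Delta_j}$. The relay has $S$ stages. Stage $k$ consists of a population of $M$ layers with mean value $\hat m_k$, and two gate layers $s_k$ and $s_k'$. The first population has no input. The other inputs are positive multiples (\emph{gains}) of
\begin{align*}
\hat m_k\ \text{ for }s_k,\qquad \hat m_k-rs_k\ \text{ for }s_k',\qquad s_k+s_k'\ \text{ for population }k+1,
\end{align*}
where $r>0$ is a threshold. At high gain the two gates agree when $|\hat m_k|>r$, and they cancel when $|\hat m_k|<r$. There are $N=S(M+2)$ layers, in $3S$ levels of widths $M,1,1,M,1,1,\dots$.

\begin{theorem}\label{thm:relay}
For all $S\ge1$ and $M\ge2$, the threshold and gains can be chosen so that
\begin{align*}
T\ge\frac S2\log\frac{M}{2^{16}S\log M}.
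\end{align*}
\end{theorem}

If $M\to\infty$ with $\log S=o(\log M)$, Theorems~\ref{thm:main} and~\ref{thm:relay} together give $T\sim\frac12\sum_\ell\log N_\ell$. The choice $S=\lfloor M/(2^{17}\log M)\rfloor$ gives a lifetime at least of order $\sqrt{N/\log N}$, even though $\lambda=1$.

\begin{proof}
We may assume $M\ge2^{16}S\log M$. Set
\begin{align*}
r=32\sqrt{S\log M/M}\le\tfrac18,\qquad h=\log\frac1{2r},\qquad H=Sh,
\end{align*}
and start all layers at position $0$. Let $W_{k,j}$ be the noises of population $k$, and put
\begin{align*}
\chi_k(s,t)=\frac1M\sum_{j=1}^M\e^{i\sqrt2(W_{k,j}(t)-W_{k,j}(s))}.
\end{align*}
Let $G$ be the event that
\begin{align}
|\chi_k(s,t)-\e^{-(t-s)}|\le\frac r{2\sqrt S}\qquad\text{for all }k\le S\text{ and }0\le s\le t\le H. \label{good}
\end{align}
Appendix~\ref{app:conc} shows that $\P(G)\ge0.9$. On $G$, we have $|\chi_k(s,t)|>r$ if $t-s\le h$, and $|\chi_k(s,t)|\le r$ if $t-s\ge2h$.

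{\em The ideal relay.} Define $m_1(t)=\chi_1(0,t)$ and
\begin{align*}
g_k(t)&=\sup\{s\in{\mathbb Q}\cap[0,t]:|m_k(s)|>r\},\\
m_{k+1}(t)&=\sgn\big(m_k(g_k(t))\big)\,\chi_{k+1}(g_k(t),t).
\end{align*}
Thus $g_k(t)$ is the last time gate $k$ was open. Put $\tau_0=0$ and $\tau_k=g_k(H)$. We claim that, on $G$, $|m_k|>r$ on $[0,\tau_{k-1}]$, and $m_k$ is a unimodular constant times $\chi_k(\tau_{k-1},\cdot)$ on $[\tau_{k-1},H]$. This is clear for $k=1$. If it holds for $k$, then $|m_k|>r$ up to time $\min(H,\tau_{k-1}+h)$, and $\tau_k\le\tau_{k-1}+2h$. So $t-g_k(t)\le h$ for $t\le\tau_k$, while $g_k(t)=\tau_k$ for $t\ge\tau_k$. This gives the claim for $k+1$. It follows that $\tau_k\ge kh$, that $|m_S|>r$ on $[0,H]$, and that $|m_k(g_k(t))|\ge r$ for all $t\le H$.

{\em Its accuracy.} Fix $t\le H$. Put $t_S=t$, $t_k=g_k(t_{k+1})$ for $1\le k<S$, and $t_0=0$. On $G$,
\begin{align*}
\sgn m_S(t)=\prod_{k=1}^S\sgn\chi_k(t_{k-1},t_k),\qquad|\chi_k(t_{k-1},t_k)|=|m_k(t_k)|\ge r.
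\end{align*}
By Eq.~(\ref{good}), each factor has real part at least $(1-1/(4S))^{1/2}$. Reversing the sign of all noises in population $k$ conjugates $\chi_k$, and changes neither $G$ nor any $t_j$. Averaging over the $2^S$ such reversals replaces each factor by its real part, so
\begin{align}
\E\big[\Re\sgn m_S(t);G\big]\ge\Big(1-\frac1{4S}\Big)^{S/2}\P(G)\ge\frac{\sqrt3}2\,\P(G). \label{accuracy}
\end{align}

{\em Layers driven by ideal inputs.} Given the earlier populations, $|m_k(t)|$ either equals $1$ or has no atoms. So almost surely $|m_k(t)|\notin\{0,r\}$ for almost every $t$. If $m_k$ is continuous at $t$ and $|m_k(t)|\ne r$, then $m_{k+1}$ is continuous at $t$. Hence each $m_k$ is continuous at almost every time.

Condition on the upstream noises. By Eq.~(\ref{follow}), layers with inputs $Km_k$ and $K(m_k-r\sgn m_k)$ converge at almost every time to $\sgn m_k$ and $\pm\sgn m_k$, where the sign is that of $|m_k|-r$. The sum of these limits is $Y=2\sgn(m_k)1_{\{|m_k|>r\}}$.

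Next, on $G$, a layer with input $KY$ and noise $W$ converges in probability at almost every time $t$ to
\begin{align*}
\sgn(m_k(g))\,\e^{i\sqrt2(W(t)-W(g))},\qquad g=g_k(t).
\end{align*}
If $|m_k(t)|>r$, this is again Eq.~(\ref{follow}). If $|m_k(t)|<r$, then $m_k$ is continuous near $g$ and $Y=0$ on $[g,t]$, so it suffices to prove convergence at time $g$. Given a small $\eta>0$, choose $s<g$ with $|m_k(s)|>r$. Take $s$ so close to $g$ that $\arg m_k$ and, with probability at least $1-\eta$, $\sqrt2W$ oscillate by less than $\eta$ on $[s,g]$. By Eq.~(\ref{follow}), the layer is within $2\eta$ of $\arg m_k(g)$ at time $s$, with probability tending to one. On $[s,g]$ its drift never points outward at distances between $2\eta$ and $3\eta$. So it is within $3\eta$ at time $g$, as required. The mean of these limits over a population is $m_{k+1}$.

{\em Finite gains.} We build a sequence of networks, level by level, whose layers converge to the ideal values in measure on $[0,H]\times G$. Suppose this is done below a given level. Before multiplication by the gain, the actual input $Y_n$ to that level is bounded and converges in measure to the ideal input $Y$. By Gronwall's inequality, the positions driven by $KY_n$ and by $KY$ differ by at most $K\e^{KH\sup|Y|}\int_0^H|Y_n-Y|\,\d t$. This tends to zero in probability on $G$ if $K=K_n\to\infty$ slowly enough, which completes the step.

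By Eq.~(\ref{accuracy}), for large $n$ the average of $\E\Re s_S(t)$ over $[H-1,H]$ is at least $0.9\cdot\frac{\sqrt3}2-0.1-o(1)>\frac12$. Hence $T\ge H-1$. Since $H=\frac S2\log\big(M/(2^{12}S\log M)\big)$, the theorem follows.
\end{proof}

\section{Networks with higher harmonics}
\label{sec:harm}

Consider the three-layer star again. Under strong coupling its output is $\sgn(\e^{i\Delta_1}+\e^{i\Delta_2})$, which jumps by $\pi$ whenever the two inputs pass through opposite points. But its square is $\e^{i(\Delta_1+\Delta_2)}$, which does not jump. A fourth layer with drift $K\sin2(\Delta_3-\Delta_4)$, slow compared with the jumps, should therefore follow the continuous mean $(\Delta_1+\Delta_2)/2$. The squaring loop of carrier recovery uses the same device to ignore phase reversals~\cite{gardner05}. It leads to the following result.

\begin{theorem}\label{thm:harm}
Let $\eta,H>0$. In each of the following cases there is a feedforward network (\ref{phase}) with $M$ independent layers and forgetting rate $\lambda\le1/M+\eta$.
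\begin{enumerate}
\item[{\rm(a)}] $M$ is a power of two, $N=3M-2$, and each nonzero $\Gamma_{jk}$ is a positive multiple of $\sin\phi$ or of $\sin2\phi$.
\item[{\rm(b)}] $M\ge2$, $N=M+3$, there are four levels, and the $\Gamma_{jk}$ are odd trigonometric polynomials.
\end{enumerate}
Moreover, suppose all layers start at the same position. Then with probability at least $1-\eta$, the last layer stays within $\eta$ of the arithmetic mean of the $M$ independent positions, followed continuously on the real line, throughout $[0,H]$.
\end{theorem}

By Eq.~(\ref{universal}), case (a) is optimal up to a factor $3$, and case (b) up to a factor arbitrarily close to $N/(N-3)$. Since $F(t)\ge\e^{-\lambda t}$, both lifetimes are of order $N$ when $\eta\le1/M$. With cosine coupling, the same graphs have lifetimes ${\mc O}(\log^2N)$ and ${\mc O}(\log N)$ by Theorem~\ref{thm:main}. The relay shows that accuracy over a long interval does not imply a small $\lambda$, so the proof has to control the spectrum.

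\subsection{Fast downstream layers}

Fix a network, the \emph{core}, with state $x$. Consider a sequence of feedforward extensions of it, indexed by $n$. Each adds the same number of downstream layers, with joint state $y$. We say the extensions \emph{compute} a function $\Phi$ if, for every $t>0$, as $n\to\infty$:
\begin{enumerate}
\item[(C1)] $y(t)-\Phi(x(t))\to0$ in probability, uniformly in the initial state;
\item[(C2)] the total variation distance between the laws of $(x(t),y(t))$ from $(x,y)$ and from $(x,y')$ tends to zero, uniformly in $x,y,y'$.
\end{enumerate}
By the Markov property, both worst-case errors are nonincreasing in $t$, so diagonal arguments preserve these properties. We will also use that $x(t)$ has a density that is bounded uniformly in $x(0)$, for each $t>0$.

\begin{lemma}\label{lem:add}
Suppose the extensions compute $\Phi$, and let $\beta(x,y,\theta)$ be smooth. Suppose that, on an open set of $x$ of full measure, $\beta(x,\Phi(x),\cdot)$ depends continuously on $x$ in $C^1$ and is monostable with stable zero $\theta_*(x)$. Add a layer with drift $K_n\beta$. If $K_n\to\infty$ slowly enough, the new extensions compute $(\Phi,\theta_*)$.
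\end{lemma}

\begin{proof}
Replace $y$ by $\Phi(x)$ in the new drift. By Girsanov's theorem, the relative entropy between the two path laws on $[0,H]$ is ${\mc O}\big(K_n^2\,\E\int_0^H|y-\Phi(x)|^2\d t\big)$. If $K_n$ grows slowly enough, (C1) makes this tend to zero for every $H$, uniformly in the initial state. So we may work with the modified drift.

Fix $t,\eta>0$. With probability at least $1-\eta$, $x(t)$ lies in a fixed compact subset of the open set. Cover the corresponding drifts by finitely many $C^1$ balls, each having half the radius that Lemma~\ref{lem:gain} assigns to its center. If $\tau$ is small, then with probability at least $1-2\eta$ the drift stays in one of the doubled balls throughout $[t-\tau,t]$. Condition on the path of $(x,y)$ and apply Lemma~\ref{lem:gain}. This gives (C1), and shows that the law at time $t$ forgets the initial position of the new layer. For (C2), first couple $(x,y)$ at time $t/2$, and then use this forgetting on $[t/2,t]$.
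\end{proof}

Lemmas~\ref{lem:gain} and~\ref{lem:add} hold for any fixed noise amplitude in the new layer, by rescaling time.

\subsection{Unwrapping the mean}

Let $V$ be a real linear combination of positions, followed continuously on the real line. On continuous functions that are invariant under $x\mapsto x+\alpha\one$, define
\begin{align*}
{\mc P}^V_t\phi(x)=\E_x\big[\e^{i(V(t)-V(0))}\phi(\Delta(t))\big].
\end{align*}
These operators form a contraction semigroup in the supremum norm. They are compact for $t>0$, since their generator is elliptic with smooth coefficients. Suppose ${\mc P}_1^{\Delta_j}\phi=\zeta\phi$ with $\|\phi\|_\infty=1$. Then $\e^{ix_j}\phi(x)$ is a readout, and it shows that $F(t)\ge|\zeta|^t$ at integer times. Hence
\begin{align}
\lambda\le-\log|\zeta|. \label{eig}
\end{align}

\begin{lemma}\label{lem:unwrap}
Let $\Theta$ be the sum of $m$ positions of the core. Suppose the extensions compute $\Phi$, and that one added layer $b$ has $m\Phi_b=\Theta$ modulo $2\pi$ on an open set of full measure. Add a layer $c$ with drift $K_n\sin m(\Delta_b-\Delta_c)$, where $K_n\to\infty$ slowly enough. Then:
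\begin{enumerate}
\item[{\rm(i)}] for every $H$, $\sup_{t\le H}|\Delta_c-\Theta/m|\to0$ in probability, uniformly over initial states with $\Delta_c=\Theta/m$;
\item[{\rm(ii)}] for every real $k$, each nonzero eigenvalue of the core operator ${\mc Q}={\mc P}_1^{k\Theta/m}$ is a limit of eigenvalues of the operators ${\mc P}_1^{k\Delta_c}$ of the extended networks.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $\psi=m\Delta_c-\Theta$. After the replacement of drifts made in Lemma~\ref{lem:add},
\begin{align*}
\d\psi=-mK_n\sin\psi\,\d t+\d\xi,\qquad\xi=m\sqrt2\,W_c-\Theta .
\end{align*}
Let $0<\eta<\pi/4$. For $|\psi|$ to cross from $\eta$ to $2\eta$ during $[s,t]$, we need $|\xi(t)-\xi(s)|\ge\eta+mK_n(t-s)\sin\eta$. The process $\xi$ is a Brownian motion plus a drift that is bounded independently of $n$. So, uniformly over initial states with $|\psi|\le\eta$,
\begin{align}
\P\Big(\sup_{t\le H}|\psi|\ge2\eta\Big)\to0. \label{trap}
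\end{align}
This proves (i).

For (ii), apply Lemma~\ref{lem:add} to the angle $m\Delta_c$. It shows that, for $t>0$, $\psi(t)\to0$ modulo $2\pi$ uniformly in the initial state, and that the law of $(x,y,\psi\bmod2\pi)$ at time $t$ forgets the initial $(y,\psi)$.

Let ${\mc X}$ and ${\mc Y}$ be the spaces of continuous, rotation-invariant functions of $x$ and of $(x,y,\psi\bmod2\pi)$, respectively. The operators ${\mc P}_t={\mc P}_t^{k\Delta_c}$ preserve ${\mc Y}$, because shifting $\Delta_c$ by $2\pi/m$ is a symmetry. Let $J:{\mc X}\to{\mc Y}$ be the inclusion, and let $R\phi(x)=\phi(x,x_1\one,0)$. For $0<\tau<1$ define the contractions
\begin{align*}
A={\mc P}_{1-\tau}J:{\mc X}\to{\mc Y},\qquad B=R{\mc P}_\tau:{\mc Y}\to{\mc X}.
\end{align*}
The product $BA=R{\mc P}_1J$ does not depend on $\tau$, and by (i) it converges in norm to ${\mc Q}$. In the other order,
\begin{align*}
{\mc P}_1-AB={\mc P}_{1-\tau}(1-JR){\mc P}_\tau .
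\end{align*}
Take $\|\phi\|_\infty\le1$ and an initial state with $|\psi|\le\eta$. By Eq.~(\ref{trap}), the factor $\e^{ik(\Delta_c(\tau)-\Delta_c(0))}$ differs from $1$ by ${\mc O}(\eta+\sqrt\tau)+o(1)$ in mean. Once this factor is removed, the expectation of $\phi$ depends on the initial $(y,\psi)$ only by $o(1)$. So $|(1-JR){\mc P}_\tau\phi|\le{\mc O}(\eta+\sqrt\tau)+o(1)$ at such states, and it is at most $2$ everywhere. At time $1-\tau$ the network is in such a state with probability tending to one. Letting $\eta\to0$, we obtain
\begin{align}
\limsup_{n\to\infty}\|{\mc P}_1-AB\|={\mc O}(\sqrt\tau). \label{close}
\end{align}

Surround the given eigenvalue by a small circle that avoids the spectrum of ${\mc Q}$ and does not enclose $0$. For large $n$, $BA$ has spectrum inside this circle, and its resolvent on the circle is bounded independently of $n$ and $\tau$. The same holds for $AB$, which has the same nonzero spectrum and satisfies
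\begin{align*}
(\zeta-AB)^{-1}=\zeta^{-1}\big[1+A(\zeta-BA)^{-1}B\big].
\end{align*}
Take $\tau$ small and then $n$ large. By Eq.~(\ref{close}), no operator on the segment from $AB$ to ${\mc P}_1$ has spectrum on the circle. The Riesz projection then varies continuously along the segment, so it stays nonzero. Thus the compact operator ${\mc P}_1$ has an eigenvalue inside the circle.
\end{proof}

\subsection{Specific architectures}

We now prove the two cases of Theorem~\ref{thm:harm}.

{\em Binary tree.} We prove the following for $M=1,2,4,\dots$. For every real $k$ and all $\eta,H>0$, there is a network with the layer counts and couplings of case (a) whose last layer $o$ has the stated tracking property, and for which ${\mc P}_1^{k\Delta_o}$ has an eigenvalue within $\eta$ of $\e^{-k^2/M}$. For $M=1$, take one layer and the constant eigenfunction.

For the step from $M$ to $2M$, let the core be two disjoint copies of a network for $M$ and $k/2$, with a sufficiently small tolerance. Call their last layers $o$ and $o'$, and put $\Theta=\Delta_o+\Delta_{o'}$. The product of the two eigenfunctions is an eigenfunction of ${\mc P}_1^{k\Theta/2}$, with eigenvalue close to $\e^{-2(k/2)^2/M}=\e^{-k^2/(2M)}$. Add a layer $b$ by Lemma~\ref{lem:add}, with
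\begin{align*}
\beta=\sin(\Delta_o-\theta)+\sin(\Delta_{o'}-\theta).
\end{align*}
This drift is monostable unless the two inputs are opposite, and its stable zero satisfies $2\theta_*=\Theta$ modulo $2\pi$. Then add a layer $c$ by Lemma~\ref{lem:unwrap}, with $m=2$. For large $n$ the network has both required properties, and it has $2(3M-2)+2=3(2M)-2$ layers. Taking $k=1$ and using Eq.~(\ref{eig}) proves case (a).

{\em Four-level star.} Let the core be $M$ independent layers $x_1,\dots,x_M$. We use two more layers to compute an $M$th root of $\e^{i(x_1+\dots+x_M)}$.

For $0<\epsilon<\pi/M$, let $\Sigma$ be a smooth, odd, $2\pi$-periodic function that is concave on $[0,\pi]$ and has $\Sigma(\phi)=\phi$ for $|\phi|\le\pi-\epsilon$. A mollified triangle wave will do. Put
\begin{align*}
Y(x)=\frac1M\sum_{j=2}^M\Sigma(x_j-x_1),\qquad\text{so that }|Y|\le\pi-\pi/M.
\end{align*}
For small $\gamma>0$, give layers $a$ and $b$ drifts proportional to
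\begin{align*}
\beta_a&=\sin(x_1-\theta)+\frac\gamma M\sum_{j=2}^M\Sigma(x_j-\theta),\\
\beta_b&=\gamma^{-1}\Sigma(\Delta_a-\theta)+(1-\gamma^{-1})\Sigma(x_1-\theta).
\end{align*}
The first is monostable for every $x$, with stable zero $x_1+\gamma Y+{\mc O}(\gamma^2)$. Substitute this for $\Delta_a$. As $\gamma\to0$, $\beta_b$ converges in $C^1$, uniformly in $x$, to
\begin{align}
\Sigma(\phi)+Y\Sigma'(\phi),\qquad\phi=x_1-\theta. \label{amplifier}
\end{align}

This limit is monostable. If $Y=0$, its zeros are $\phi=0$ and $\phi=\pi$, and both are simple. If $Y\ne0$, its zeros are the solutions of $\Sigma'/\Sigma=-1/Y$. On each of $(-\pi,0)$ and $(0,\pi)$, the function $\Sigma'/\Sigma$ runs from $+\infty$ to $-\infty$, and $(\Sigma'/\Sigma)'\le-(\Sigma'/\Sigma)^2$ because $\Sigma\Sigma''\le0$. So each interval contains exactly one zero, which is simple. Since $|Y|<\pi-\epsilon$, the stable zero is $\theta=x_1+Y$.

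The functions (\ref{amplifier}) form a compact family, and monostability is an open condition. So for small $\gamma$, $\beta_b$ is monostable for every $x$, and its stable zero tends uniformly to $x_1+Y$ as $\gamma\to0$. Apply Lemma~\ref{lem:add} to $a$ and then to $b$. Let $\gamma\to0$ and then $\epsilon\to0$ along a diagonal sequence. The resulting extensions compute
\begin{align*}
\Phi_a=x_1,\qquad\Phi_b=x_1+\frac1M\sum_{j=2}^M[x_j-x_1],
\end{align*}
where $[\cdot]$ denotes the representative in $(-\pi,\pi]$. Thus $M\Phi_b=\Theta$ modulo $2\pi$, with $\Theta=\sum_jx_j$.

The constant function is an eigenfunction of ${\mc P}_1^{\Theta/M}$, with eigenvalue $\e^{-1/M}$. Lemma~\ref{lem:unwrap} with $m=M$, and Eq.~(\ref{eig}), now give both conclusions for a network of $M+3$ layers. Finally, replace $\Sigma$ by a long Fourier partial sum, keeping the gains fixed. By Girsanov's theorem, the path law on $[0,H]$ changes arbitrarily little in total variation, and ${\mc P}_1^{\Delta_c}$ changes arbitrarily little in norm. So both conclusions persist. This proves case (b), and with it Theorem~\ref{thm:harm}.

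\section{Discussion}
\label{sec:discuss}

In the phase model of homogeneous layers, whether recurrence is needed for lasting noise cancellation depends on the interlaminar kernel. For cosine kernels it is needed: recurrent networks approach the rate $1/N$, and every feedforward network has rate $1$. This supports the importance that~\cite{kilpatrick13b,poll17} attach to recurrent architecture, and it shows that no rearrangement of the imploding star can make its benefit permanent. The reason is that averaging angles requires a record of how often they have wound around one another. By Lemma~\ref{lem:tv}, a layer with cosine input cannot keep such a record. A second harmonic gives a layer two stable positions relative to its input, and that is enough to store the parity of a winding number.

Several questions remain open. In terms of $N$ alone, we have only placed the best lifetime of a feedforward cosine network between the orders $\sqrt{N/\log N}$ and $N$. Our relay uses one inhibitory connection per stage, and we do not know whether purely excitatory networks attain the bound of Theorem~\ref{thm:main}. It would also be useful to know how large the gains in our constructions must be. Finally, we have not proved a version of the lower bound for the full neural field with interlaminar coupling of order one, as used in~\cite{poll17}. There the bumps also change shape, and the M\"obius structure is no longer exact.

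\appendix

\section{Relaxation of a layer with strong input}
\label{app:gain}

We prove Lemma~\ref{lem:gain}. Let $J_-$ and $J_+$ be the arcs of radius $\eta$ about the stable and unstable zeros of $\beta$. Call the concentric arcs of radius $\eta/2$ the inner arcs. After shrinking $\eta$, we can choose $\rho,c>0$ so that every admissible $b$ has $\partial_\theta b\le-c$ on $J_-$ and $\partial_\theta b\ge c$ on $J_+$, and so that outside the inner arcs $b$ has the sign of $\beta$ and $|b|\ge c$.

{\em Leaving $J_+$.} Run two independent copies from the same point of $J_+$. Until one of them leaves, their difference obeys $\d\xi=a_t\xi\,\d t+2\,\d B$, where $a_t\ge cK$ and $B$ is a Brownian motion. Put $\delta=6/(cK)$ and $u=\xi^2/(\xi^2+\delta)$. By It\^o's formula, $\log(\xi^2+\delta)$ has drift
\begin{align*}
2a_tu+\frac4\delta(1-u)(1-2u)\ge2cKu+\frac4\delta(1-3u)=\frac{2cK}3 .
\end{align*}
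Since $|\xi|\le2\eta$, the expected time until one copy leaves is ${\mc O}(K^{-1}\log K)$. So the square of the probability that a single copy stays in $J_+$ until time $\tau/3$ tends to zero.

{\em Reaching $J_-$.} With probability tending to one,
\begin{align*}
\sqrt2\,|W(t)-W(s)|<\eta/2+cK(t-s)/2\qquad\text{for all }0\le s\le t\le\tau .
\end{align*}
On this event, a solution outside the inner arcs cannot move a distance $\eta/2$ against the drift, and it cannot remain outside them for longer than ${\mc O}(1/K)$. So once it is outside $J_+$, it reaches the stable inner arc in time ${\mc O}(1/K)$ and then stays in $J_-$. Hence, with probability tending to one, the solution lies in $J_-$ throughout $[\tau/2,\tau]$. This proves the first assertion.

{\em Forgetting.} Run two independent solutions. While both lie in $J_-$ after time $\tau/2$, and until they meet, their distance is dominated by the Ornstein--Uhlenbeck process $\d\xi=-cK\xi\,\d t+2\,\d B$ started at $2\eta$. That process hits zero within time $\tau/2$ with probability tending to one. Joining the solutions when they meet proves the second assertion. All the estimates are uniform in $b$ and in the initial points.

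\section{Fluctuations of a free population}
\label{app:conc}

We show that the event $G$ of Eq.~(\ref{good}) has probability at least $0.9$. The assumption $M\ge2^{16}S\log M$ gives $M\ge2^{15}$ and $S,H<M/2$. Let $u=8\sqrt{\log M/M}$, so that the tolerance in Eq.~(\ref{good}) is $2u$. Take a grid of mesh $M^{-2}$ in $[0,H]$. It has at most $M^3$ points.

For fixed $k$ and grid points $s\le t$, Hoeffding's inequality for the real and imaginary parts gives
\begin{align*}
\P\big(|\chi_k(s,t)-\e^{-(t-s)}|>u\big)\le4\e^{-Mu^2/4}=4M^{-16}.
\end{align*}
The probability that a given $\sqrt2W_{k,j}$ moves by more than $u/4$ from its initial value within a given grid cell is at most $2\e^{-u^2M^2/64}=2M^{-M}$. If none of these events occurs, the error at arbitrary $s\le t$ is at most $u+u/2+M^{-2}\le2u$. Therefore $\P(G^c)\le4M^{-9}+2M^{5-M}<0.1$.

\end{document}
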